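\documentclass{amsart}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\pf}[1]{\medskip\noindent\textbf{Proof of #1.}\ }
\newcommand{\fin}{\ $\blacksquare$\medskip}

\begin{document}

\title[A dichotomy for divergence minimization]{Signed measures versus
probability measures in divergence minimization: a dichotomy and a hidden
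filtration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $\Omega$ be a set of signed measures of mass one, defined by arbitrarily
many bounded linear constraints or by finitely many integrable ones. Assume that
$\Omega$ is dominated by a probability measure $\mu\in\Omega$ on a countably
generated space. We prove the following dichotomy. Either signed measures never
lower any $\phi$-divergence between $\Omega$ and a reference law; or, for each
finite superlinear $\varphi$, some law is at finite divergence from $\Omega$ and
at infinite divergence from all the probability measures in $\Omega$. The first
case occurs if and only if the sample space carries a filtration in which the
constraint functions and the densities of the elements of $\Omega$ generate
martingales with zero quadratic covariation. In that case, every law $P$ with
$\log(dP/d\mu)$ bounded and $\phi(\Omega,P)$ finite has a $\phi$-projection
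equivalent to $P$, with no growth condition on $\varphi$. We find the sharp
integrability exponents of its density.

\smallskip\noindent Key words: Minimum divergences; Signed measures; Linear
constraints; Martingale measures; Series--parallel networks; Empirical
likelihood.
\end{abstract}

\subjclass[2020]{62B10, 60G44, 46N10, 49N15}
\maketitle
\tableofcontents

\section{Introduction and notation}

Let $(\cX,\cB,\mu)$ be a probability space, with $\cB$ countably generated up to
null sets. The symbols $\E$ and $L_r$ refer to $\mu$. Relations between
functions or sets hold almost surely, all $\sigma$-fields contain the null sets,
and $\E_\cA$ is the conditional expectation given $\cA$. A finite signed measure
$Q\ll\mu$ is identified with its density $q$. Reference probability measures
(p.m.'s) $P$ are always absolutely continuous with respect to $\mu$, with
density $p$.

Let $\varphi:\R\to[0,+\infty]$ be closed, convex and finite near $1$, with
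$\varphi(1)=0$, and let $\varphi^*$ be its conjugate. The associated divergence
is
\[
\phi(Q,P):=\int\varphi\Big(\frac{dQ}{dP}\Big)\,dP\quad\text{if }Q\ll P,
\qquad \phi(Q,P):=+\infty\quad\text{otherwise}.
\]
Its infimum over $Q$ in a set $\Omega$ is denoted $\phi(\Omega,P)$. When this
infimum is finite, a minimizer is called a $\phi$-projection of $P$ on $\Omega$.
The power divergences correspond to
$\varphi_\gamma(x)=(x^\gamma-\gamma x+\gamma-1)/(\gamma(\gamma-1))$ for $x>0$.
They include the $\chi^2$ and Hellinger divergences ($\gamma=2$ and
$\gamma=1/2$) and, as $\gamma\to0$, the modified Kullback--Leibler divergence
$KL_m$ of the empirical likelihood method.

Let $\cG\subset L_1$ be a family of functions of mean zero. We assume throughout
that
\begin{equation}\label{standing}
\text{either every element of $\cG$ is bounded, or $\cG$ is finite.}
\end{equation}
Put $F:=1$ in the first case and $F:=1+\sum_{g\in\cG}|g|$ in the second. Let $U$
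be the linear span of $1$ and $\cG$, and define
\begin{gather*}
\cL:=\{q:\ \E[F|q|]<\infty\text{ and }\E[gq]=0\text{ for all }g\in\cG\},\\
\Omega:=\{q\in\cL:\ \E q=1\},\qquad \Omega^1:=\{q\in\Omega:\ q\ge0\}.
\end{gather*}
Thus $\mu\in\Omega^1$, and $\E[vq]=\E v\,\E q$ for $v\in U$ and $q\in\cL$.

Broniatowski and Keziou (2006) proposed to minimize divergences over $\Omega$
rather than over $\Omega^1$. A projection on $\Omega^1$ may vanish on an unknown
set, and is then only partly described by its Lagrange multipliers. Their
Example 3.1 shows that the projection on $\Omega$ can be simpler, at the price
of being a different, signed, measure. This raises the question of which
constraints make the two problems differ.

\begin{definition}
The set $\Omega$ is \emph{exact} if $\phi(\Omega,P)=\phi(\Omega^1,P)$ for every
$\varphi$ and every $P$.
\end{definition}

The same paper leaves a second difficulty. Its existence results (Theorems
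2.5--2.7 and Corollary 2.8) require either a superlinear $\varphi$ or an order
bounded set of densities, and the first condition excludes the $KL_m$ and
Hellinger divergences. The duality theorem of its Section 5 then takes as a
hypothesis that some projection has the same support as $P$. Later work
describes the generalized solutions which appear when projections do not exist;
see L\'eonard (2010) and Csisz\'ar and Mat\'u\v{s} (2012).

Two sources of exact sets are known. The first is combinatorial. When $\cX$ is
finite, a $\chi^2$-projection is a weighted least squares solution, like the
current in a network of resistors. Duffin (1965) showed that the directions of
the currents are independent of the resistances precisely in series--parallel
networks, and Brylawski (1971) developed the matroid version. For finite $\cX$,
our characterization is in substance contained in this theory. The second source
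is mathematical finance. For a continuous price process, the $\chi^2$-projection
on the signed martingale measures is nonnegative (Schweizer, 1996). It is
equivalent to $P$ when some equivalent martingale measure has a square
integrable density (Delbaen and Schachermayer, 1996). For processes with jumps
this projection is studied by \v{C}ern\'y and Kallsen (2007). Kramkov and Weston
(2016) prove the existence of other optimal martingale measures, under a
Muckenhoupt condition and bounds on the risk aversion. In all of these papers
the filtration is part of the data.

Our goal is to characterize the exact sets when no time structure is given.
Under (\ref{standing}), we show that $\Omega$ is exact if and only if it is the
set of signed martingale measures of some processes, in some filtration of
$(\cX,\cB,\mu)$ itself, and these processes never jump together with the density
processes. Much less than exactness forces this structure. It is enough that,
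for one finite superlinear $\varphi$, signed measures never turn an infinite
divergence into a finite one. The result is an analogue, for filtrations, of the
theorem of Bahadur (1955), which recovers a $\sigma$-field from a positive
orthogonal projection. We also remove the second difficulty on exact sets, for
all $\varphi$, when $\log p$ is bounded.

Section 2 states the characterization and proves all its implications but one.
Section 3 constructs the filtration. Section 4 deals with the existence, the
support and the integrability of $\phi$-projections, and with the dual equality.
Section 5 lists the exact sets defined by finitely many constraints.

\section{Characterization of exact sets}

By a \emph{filtration} we mean a right-continuous increasing family
$(\cF_t)_{0\le t\le\infty}$ of $\sigma$-fields, with $\cF_0$ trivial and
$\cF_t=\cB$ for $t\ge1$. For $f\in L_1$, we denote by $M^f$ the c\`adl\`ag
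martingale $\E_{\cF_t}f$ and by $\Delta M^f$ its jumps. The quadratic
covariation is denoted $[\cdot,\cdot]$.

\begin{theorem}\label{main}
Assume (\ref{standing}). Let $\bar\phi$ be a divergence whose function
$\bar\varphi$ is finite on $\R$ and satisfies $\bar\varphi(x)/x\to+\infty$ as
$x\to+\infty$. The following assertions are equivalent.
\begin{enumerate}
\item For every $P$, if $\bar\phi(\Omega,P)$ is finite then so is
$\bar\phi(\Omega^1,P)$.
\item $\Omega$ is exact.
\item For all $v\in U$ and $q\in\cL$,
\begin{equation}\label{I}
\E[v^+q^+]\ge(\E v)^+(\E q)^+ .
\end{equation}
\item There is a filtration in which $[M^g,M^q]=0$ for all $g\in\cG$ and
$q\in\Omega$.
\end{enumerate}
When they hold, every element of $\cG$ is bounded.
\end{theorem}

\begin{remark}
Under (4), the products $M^gM^q$ are martingales. So $\Omega$ is the set of all
signed martingale measures of the processes $M^g$, and these processes have no
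jump in common with any $M^q$. Conversely, the signed martingale measures of a
family of bounded continuous $\mu$-martingales satisfy (4). Sets of invariant
measures and sets with one prescribed marginal also satisfy (4), with
filtrations having two steps.

Inequality (\ref{I}) is Jensen's inequality for the separately convex function
$x^+y^+$. This function is familiar in the calculus of variations from the work
of Tartar and \v{S}ver\'ak; see M\"uller (1999).
\end{remark}

We begin with two Lemmas on truncation.

\begin{lemma}\label{sep}
Let $f\in L_1$, and let $Y$ be a vector space of functions such that $uf\in L_1$
and $\E[uf]\le\E[u^+f^+]$ for all $u\in Y$. Then there exists $k$ with
$0\le k\le f^+$ and $\E[uk]=\E[uf]$ for all $u\in Y$.
\end{lemma}

\pf{Lemma \ref{sep}} We look for $k=\theta f^+$, with $\theta$ in the weak$^*$
compact set $\{0\le\theta\le1\}$ of $L_\infty$. For $u=(u_1,\dots,u_n)\in Y^n$,
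the vectors $\E[u\theta f^+]$ form a compact convex set with support function
$\lambda\mapsto\E[(\lambda^Tu)^+f^+]$. By assumption this set contains $\E[uf]$.
The finite intersection property concludes.\fin

Let $Z\subset L_1$ be a vector space containing the constants. We say that $Z$
has the \emph{truncation property} if, for each $z\in Z$ with $\E z\ge0$, there
is $k\in Z$ with $0\le k\le z^+$ and $\E k=\E z$.

\begin{lemma}\label{dense}
\begin{enumerate}
\item[(a)] If $Z$ has the truncation property, then $Z\cap L_\infty$ is dense in
$Z\cap L_r$ for the norm of $L_r$, $r=1,2$.
\item[(b)] If $\cG$ is finite and (\ref{I}) holds for all $v\in U$ and all
bounded $q\in\cL$, then the elements of $\cG$ are bounded.
\end{enumerate}
\end{lemma}

\pf{Lemma \ref{dense}} (a) Truncating $z+K$ for large $K$ gives $z_K\in Z$ with
$-K\le z_K\le z\vee(-K)$ and $\E z_K=\E z$. The function
$d:=z\vee(-K)-z_K$ is nonnegative, and $\E d=\E(z+K)^-\to0$. If $z\in L_2$, then
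$K\E d\to0$. Since $d\le2K+(z-K)^+$, we have
\[
\|d\|_2^2\le2K\E d+\|d\|_2\|(z-K)^+\|_2 ,
\]
so $\|d\|_2\to0$. Hence $z_K\to z$ in $L_r$. The same operation applied to
$-z_K$ produces bounded approximations.

(b) Let $v\in U$ with $\E v\ge0$, and apply Lemma \ref{sep} to $f=v$ and
$Y=\cL\cap L_\infty$. The function $k-v$ annihilates the common kernel in
$L_\infty$ of the finitely many $g\in\cG$, so it is a linear combination of
them. Thus $U$ has the truncation property. By (a), its bounded elements form a
dense subspace, and $U$ has finite dimension.\fin

The next two statements lead from the qualitative assertion (1) to the
inequality (\ref{I}).

\begin{lemma}\label{dom}
Assertion (1) of Theorem \ref{main} implies that
\begin{equation}\label{D}
\text{for each $q\in\Omega$ there are $q'\in\Omega^1$ and $C>0$ with
$q'\le Cq$ on $\{q\ge0\}$.}
\end{equation}
\end{lemma}

\pf{Lemma \ref{dom}} We may assume that $N:=\{q<0\}$ is not null. Put
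$\nu:=|q|\mu$.

Suppose first that $\cG=\{g_1,\dots,g_l\}$, and put
$\bar g:=(1,g_1,\dots,g_l)^T$. Assertion (1), with $P$ proportional to $\nu$,
gives $r\in\Omega^1$ vanishing on $\{q=0\}$. Let $K$ be the convex cone of the
vectors $\int\bar g\rho\,d\nu$, where $\rho\ge0$ is bounded and vanishes on
$\{r=0\}$. It suffices to show that $e:=\E[\bar gr]$ belongs to $K$. Otherwise,
proper separation gives $\lambda$ with $\lambda^Te\le0\le\lambda^Tx$ for all
$x\in K$, not all these numbers being zero. Then $\lambda^T\bar g\ge0$ on
$\{r>0\}$, and $\lambda^Te\le0$ forces $\lambda^T\bar g=0$ there. So all these
numbers are zero, a contradiction.

Suppose now that the elements of $\cG$ are bounded, and that (\ref{D}) fails for
$q$. Put $\chi(x):=\bar\varphi(x\vee1)$. The ratio $\chi(x)/x$ is continuous and
increases to $+\infty$ on $]0,+\infty[$. The sets
\[
K_n:=\Big\{\rho\ge0:\ \rho|q|\in\Omega,\ \int\chi(\rho/n)\,d\nu\le n\Big\}
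\]
increase with $n$. They are convex, closed and uniformly integrable, hence
weakly compact in $L_1(\nu)$. Moreover $K_n$ does not meet the closed convex set
$\{\rho:\rho\le4^n\text{ on }\{q>0\}\}$. If $K_n$ is not empty, separation gives
$w_n\ge0$, vanishing on $N$, with $\int w_n\,d\nu=1$ and
$\int w_n\rho\,d\nu\ge4^n$ on $K_n$. If $K_n$ is empty, put $w_n:=0$. Then
$w:=\sum2^{-n}w_n$ belongs to $L_1(\nu)$, and
\begin{equation}\label{infinite}
\int w\rho\,d\nu=+\infty\quad\text{for all }\rho\in\bigcup_nK_n .
\end{equation}

Let $u:=\inf\{x\ge2\E q^+:\chi(x)/x\ge w\}$. Then $u\ge1$, and $\chi(u)/u$ is
the maximum of $w$ and a constant. Define $p:=q/u$ on $\{q>0\}$ and $p:=c|q|$
elsewhere, with $c>0$ chosen so that $\E p=1$. Then $\bar\phi(Q,P)$ is finite.
By (1), there is $\rho|q|\in\Omega^1$ with
\[
\int_{\{q>0\}}\frac{\chi(\rho u)}{u}\,d\nu+c\int_N\chi(\rho/c)\,d\nu<\infty .
\]
As $\chi(\rho u)/u\ge\chi(\rho)$, the function $\rho$ belongs to some $K_n$. As
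$\chi(\rho u)/u\ge\rho w$ where $\rho\ge1$, the integral $\int w\rho\,d\nu$ is
finite. This contradicts (\ref{infinite}).\fin

\begin{proposition}\label{improve}
Property (\ref{D}) implies assertion (3) of Theorem \ref{main}.
\end{proposition}

\pf{Proposition \ref{improve}} Fix $u\in U$, $q_0\in\Omega$ and
$\varepsilon>0$. The set $\Omega$ is complete for the norm $\|q\|:=\E[F|q|]$,
and
\[
J(q):=\E[u^+q^+]+2\varepsilon\|q\|
\]
is convex, continuous and nonnegative. By the variational principle of Ekeland
(1974), some $q\in\Omega$ with $J(q)\le J(q_0)$ minimizes
$J+\varepsilon\|\cdot-q\|$ on $\Omega$. The sum rule for subdifferentials then
gives a function $v$, with $v/F$ bounded, which annihilates $\Omega-\Omega$ and
differs from a subgradient of $J$ at $q$ by at most $\varepsilon F$. Hence
\[
v\ge\varepsilon F\text{ on }\{q>0\},\qquad v\le-\varepsilon F\text{ on }\{q<0\},
\qquad \E[vr]=c\,\E r\ \text{ for }r\in\cL,
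\]
where $c:=\E[vq]>0$.

We claim that $q\ge0$. Let $S:=\{s\in\cL:\ s\ge0,\ s\le q\text{ on }\{q\ge0\}\}$.
For $s\in S$, the function $r:=q-s$ is nonnegative on $\{q>0\}$, zero on
$\{q=0\}$ and negative on $\{q<0\}$. Therefore
\begin{equation}\label{cell}
\varepsilon\|r\|\le\E[vr]=c\,\E r\le c .
\end{equation}
So $S$ is bounded and stable under increasing limits. It thus has a maximal
element $s$. If $\{q<0\}$ is not null, then $r=q-s\ne0$, and $\E r>0$ by
(\ref{cell}). Property (\ref{D}), applied to $r/\E r$, gives $q'\in\Omega^1$
with $q'\le Cr$ on $\{q\ge0\}$. Then $s+q'/C\in S$, which contradicts
maximality.

Since $q\in\Omega^1$, we have $\E u=\E[uq]\le J(q)\le J(q_0)$. Letting
$\varepsilon\downarrow0$ gives $\E u\le\E[u^+q_0^+]$, and (\ref{I}) follows by
homogeneity.\fin

\pf{Theorem \ref{main}, except $(3)\Rightarrow(4)$} The implication
$(2)\Rightarrow(1)$ is clear, and $(1)\Rightarrow(3)$ has just been proved.
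Under (3), the elements of $\cG$ are bounded by Lemma \ref{dense}(b).

$(3)\Rightarrow(2)$. By Lemma \ref{sep} with $Y=U$, the space $\cL$ has the
truncation property. Let $q\in\Omega\setminus\Omega^1$ have finite divergence
from $P$, and let $k\in\Omega^1$ satisfy $k\le q^+$. The point $0$ is interior
to the domain of $\varphi$. Subtracting from $\varphi$ a supporting line at $0$
changes the divergence by a constant on $\Omega$. The resulting function
$\tilde\varphi$ is nonnegative, vanishes at $0$ and is nondecreasing on
$[0,+\infty[$. Hence $\tilde\varphi(k/p)\le\tilde\varphi(q/p)$, and
$\phi(k,P)\le\phi(q,P)$.

$(4)\Rightarrow(3)$. Let $v\in U$ and $q\in\cL$, one of them being bounded. Then
$[M^v,M^q]=0$: the two martingales have no common jump and their continuous
parts are orthogonal. By the Meyer--Tanaka formula, the submartingales
$X:=(M^v)^+$ and $Y:=(M^q)^+$ also satisfy $[X,Y]=0$. Thus
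\[
XY=X_0Y_0+\int X_-\,dY+\int Y_-\,dX
\]
is a local submartingale. It is of class (D), so $\E[X_1Y_1]\ge X_0Y_0$, which
is (\ref{I}). By Lemma \ref{dense}(b), every $v\in U$ is then bounded, so all
pairs $(v,q)$ are covered.\fin

\begin{example}
The growth condition on $\bar\varphi$ cannot be dropped. Let $\mu$ be uniform on
$[0,1]$, and let $\cG$ consist of the bounded functions orthogonal to $1$ and
$x$. Then $\Omega=\{1+c(x-1/2):c\in\R\}$. Assertion (1) holds for
$\bar\varphi(x)=|x-1|$. But $\Omega$ is not exact, because no element of
$\Omega^1$ vanishes on an interval, so the truncation property fails.
\end{example}

\section{Construction of the filtration}

In this section, $L_2=\R\oplus G\oplus H$ is an orthogonal decomposition into
closed subspaces. We put $V:=\R\oplus G$ and $W:=\R\oplus H$.

\begin{theorem}\label{hilbert}
If (\ref{I}) holds for all $v\in V$ and $q\in W$, then there is a filtration in
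which $[M^g,M^h]=0$ for all $g\in G$ and $h\in H$.
\end{theorem}

The hypothesis of this Theorem is in force until its proof is complete. It is
symmetric in $G$ and $H$, so each Lemma below has a version with $G$ and $H$
exchanged. By Lemma \ref{sep}, both $V$ and $W$ have the truncation property. By
Lemma \ref{dense}, their bounded elements are dense.

The idea is the following. If the filtration existed, a nonnegative $q_0\in W$
would define a stopping time, the first zero of $M^{q_0}$. The elements of $G$
carried by $\{q_0=0\}$ would not move before that time. We recover the
corresponding $\sigma$-field from these elements, and then arrange such
$\sigma$-fields in a chain.

\subsection{Splitting $\sigma$-fields}

\begin{definition}
A $\sigma$-field $\cA\subset\cB$ is \emph{splitting} if
$\E_\cA[vq]=\E_\cA v\,\E_\cA q$ for all $v\in V$ and $q\in W$.
\end{definition}

The trivial $\sigma$-field and $\cB$ are splitting, and so are limits of
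monotone sequences of splitting $\sigma$-fields. If $\cA$ is splitting, $g\in G$
and $a$ is bounded and $\cA$-measurable, then $a(g-\E_\cA g)$ is orthogonal to
$W$. Therefore
\begin{equation}\label{module}
a(g-\E_\cA g)\in G\quad\text{and}\quad\E_\cA g\in G .
\end{equation}

Fix $q_0\in W$ with $q_0\ge0$ and $\E q_0=1$, and define
\begin{gather*}
B:=\{q_0=0\},\qquad G_B:=\{g\in G:\ g=0\text{ outside }B\},\\
\cA_B:=\{C\in\cB:\ \one_CG_B\subset G_B\}.
\end{gather*}
Then $\cA_B$ is a $\sigma$-field containing all measurable subsets of $B^c$. In
particular $q_0$ is $\cA_B$-measurable.

\begin{proposition}\label{key}
The $\sigma$-field $\cA_B$ is splitting. If $v\in V$ is nonnegative outside $B$,
then $\E_{\cA_B}v\ge0$.
\end{proposition}

\pf{Proposition \ref{key}} Let $\Lambda$ be the space of all $f\in L_2$ which
vanish outside $B$ and are orthogonal to $G_B$. Since $G=W^\perp$, it is the
closure of $\{q\one_B:q\in W\}$. So $\one_B\in\Lambda$, and bounded functions
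are dense in $\Lambda$.

\emph{Step 1.} We show that
\begin{equation}\label{local}
\E[vf]\le\E[v^+f^+]\quad\text{if $f\in\Lambda$, $v\in V$ and $v\ge0$ outside $B$.}
\end{equation}
We have $\E v=\E[vq_0]\ge0$. For $q\in W$ and $\varepsilon>0$, (\ref{I}) gives
$\E[v(q_0+\varepsilon q)]\le\E[v^+(q_0+\varepsilon q)^+]$, that is,
\[
\E[\one_B(vq-v^+q^+)]\le\E\big[\one_{B^c}\,v\,(q_0/\varepsilon+q)^-\big].
\]
The right-hand side tends to $0$ with $\varepsilon$, by dominated convergence.
This proves (\ref{local}) for $f=q\one_B$, hence for all $f\in\Lambda$.

\emph{Step 2.} We show that
\begin{equation}\label{sign}
\text{if $f\in\Lambda$, $u\in V$ and $uf>0$ on $\{f\ne0\}$, then $f^+\in\Lambda$.}
\end{equation}
By weak compactness, choose $k\in\Lambda$ of maximal mean subject to
$0\le k\le f^+$, and $k'\in\Lambda$ of maximal mean subject to $0\le k'\le f^-$.
Put $z:=f-k+k'\in\Lambda$, so that $z^+=f^+-k$ and $z^-=f^--k'$.

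Suppose that $\E[vz]>0$ for some nonnegative $v\in V$. The hypothesis of Lemma
\ref{sep} then holds for $z$ and $Y=\R v+G_B$. Indeed, for $tv+g$ it follows
from (\ref{local}) when $t\ge0$, and its left-hand side is negative when $t<0$.
We obtain $k''\in\Lambda$ with $0\le k''\le z^+$ and $\E[vk'']>0$. Then $k+k''$
contradicts the choice of $k$. In the same way, $\E[vz]<0$ is impossible.

So $z$ is orthogonal to the nonnegative elements of $V$, which span a dense
subspace of $V$. In particular $\E[uz]=0$. Since $uz>0$ on $\{z\ne0\}$, we get
$z=0$ and $f^+=k$.

\emph{Step 3.} Let $\Gamma$ be the orthogonal projection on $G_B$. Fix $v\in V$
and put $u:=v-\Gamma v$. For every real $c$, we have $u-c\in V$ and
$(u-c)\one_B\in\Lambda$. By (\ref{sign}), $(u-c)^+\one_B\in\Lambda$. Taking
difference quotients in $c$, we find that $\one_C\in\Lambda$, where
$C:=B\cap\{u>c\}$.

Assume that $\mu(u=c)=0$, and let $f\in\Lambda$ satisfy $|f|<K$. The function
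$f+K(\one_C-\one_{B\setminus C})$ belongs to $\Lambda$ and has the sign of $u-c$
on $B$. By (\ref{sign}), its positive part $(f+K)\one_C$ belongs to $\Lambda$,
and so does $f\one_C$. By density, $\one_C\Lambda\subset\Lambda$. Passing to
orthogonal complements among the functions carried by $B$, we get $C\in\cA_B$.
Hence $u$ is $\cA_B$-measurable.

\emph{Step 4.} For $C\in\cA_B$, the function $\one_C\Gamma v$ belongs to $G$. So
$\E_{\cA_B}[q\,\Gamma v]=0$ for every $q\in W$. It follows that
$\E_{\cA_B}v=u$ and $\E_{\cA_B}[vq]=u\,\E_{\cA_B}q$, and $\cA_B$ is splitting.

If $v\ge0$ outside $B$, the same is true of $u$. The function
$f:=-\one_{B\cap\{u<0\}}$ is $\cA_B$-measurable, hence orthogonal to $G_B$. Then
(\ref{local}) gives $\E[u^-\one_B]\le0$, so $u\ge0$.\fin

We write ``$\cA\subset\cA'$ on $D$'' if $S\cap D\in\cA'$ for every $S\in\cA$.

\begin{lemma}\label{compare}
For every splitting $\sigma$-field $\cC$ there is $D\in\cC\cap\cA_B$ such that
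$\cA_B\subset\cC$ on $D$ and $\cC\subset\cA_B$ on $D^c$.
\end{lemma}

\pf{Lemma \ref{compare}} For $g\in G_B$ we have
$\E_\cC g\,\E_\cC q_0=\E_\cC[gq_0]=0$. Since $\{\E_\cC q_0=0\}\subset B$, it
follows from (\ref{module}) that $\E_\cC g\in G_B$, and that
$a(g-\E_\cC g)\in G_B$ for bounded $\cC$-measurable $a$.

Let $D\in\cC$ be the essential union of the sets $\{g\ne0\}$, where $g\in G_B$
is $\cC$-measurable. If $S\in\cC$ is disjoint from $D$, then
$\one_Sg=\one_S(g-\E_\cC g)\in G_B$ for all $g\in G_B$. Thus $\cC\subset\cA_B$
on $D^c$, and $D\in\cA_B$.

Now let $S\in\cA_B$, and let $g\in G_B$ be $\cC$-measurable. We apply the first
paragraph to $g\one_S$, with $a$ the sign of $g$, and get
$f:=|g|(\one_S-\E_\cC\one_S)\in G_B$. The function $f\one_S\in G_B$ is
nonnegative and has mean zero, so it vanishes. Therefore
$S\cap\{g\ne0\}=\{\E_\cC\one_S=1\}\cap\{g\ne0\}$ belongs to $\cC$, and so does
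$S\cap D$.\fin

\subsection{The filtration}

Let $\mathcal S$ be the family of all the $\sigma$-fields $\cA_B$, together with
those obtained by exchanging $G$ and $H$.

\begin{lemma}\label{chain}
There is a filtration made of splitting $\sigma$-fields with the following
property. For each $\cA\in\mathcal S$, there are stopping times $\tau_k$ such
that $M^f_{\tau_k}\to\E_\cA f$ in $L_2$ for all $f\in L_2$.
\end{lemma}

\pf{Lemma \ref{chain}} As $L_2$ is separable, there is a sequence
$(\cA_n)_{n\ge0}$ in $\mathcal S$ such that the operators $\E_{\cA_n}$ are dense
in $\{\E_\cA:\cA\in\mathcal S\}$ for strong convergence. We construct increasing
splitting $\sigma$-fields $\cC_d$, indexed by the dyadic numbers $d\in[0,1]$.
Let $\cC_0$ be trivial and $\cC_1:=\cB$.

Suppose that $\cC^i:=\cC_{i2^{-n}}$ is defined for $0\le i\le2^n$. Lemma
\ref{compare} gives $D_i\in\cC^i\cap\cA_n$ with $\cA_n\subset\cC^i$ on $D_i$ and
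$\cC^i\subset\cA_n$ on $D_i^c$. We may take $D_0=\emptyset$ and $D_{2^n}=\cX$.
Replacing $D_i$ by $D_0\cup\dots\cup D_i$ preserves these properties and makes
the sets increase. For $d=(i+\frac12)2^{-n}$, put
\[
\cC_d:=\{S:\ S\cap D_i\in\cC^i,\quad S\cap(D_{i+1}\setminus D_i)\in\cA_n,\quad
S\setminus D_{i+1}\in\cC^{i+1}\}.
\]
This is a $\sigma$-field between $\cC^i$ and $\cC^{i+1}$. On the three pieces,
$\E_{\cC_d}f$ equals respectively $\E_{\cC^i}f$, $\E_{\cA_n}f$ and
$\E_{\cC^{i+1}}f$. So $\cC_d$ is splitting.

Choose disjoint nondegenerate intervals $[a_d,b_d]\subset[0,1]$, ordered like
the dyadic numbers, with $a_0=0$ and $b_1=1$. For $t<1$, let $\cF_t$ be the
intersection of the $\cC_d$ with $b_d>t$. This defines a right-continuous
filtration of splitting $\sigma$-fields, with $\cF_{a_d}=\cC_d$. At stage $n$,
let $\tau$ be equal to $a_d$ on $D_{i+1}\setminus D_i$, with $d$ as above. It is
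a stopping time, and $M^f_\tau=\E_{\cA_n}f$. The Lemma follows by density.\fin

We fix this filtration. For $v\in V$ and $q\in W$ we have $M^vM^q=M^{vq}$. Hence
$\cF_\tau$ is splitting for every stopping time $\tau$.

\begin{lemma}\label{maxprinc}
Let $q_0\in W$ be nonnegative with mean one, and put $Z:=M^{q_0}$. Let $v\in V$
be nonnegative on $\{q_0>0\}$, and let $\rho$ be a stopping time. Then
$M^v_\rho\ge0$ on the event $A:=\{Z_\rho=0,\ \inf_{t<\rho}Z_t>0\}$.
\end{lemma}

\pf{Lemma \ref{maxprinc}} Take the times $\tau_k$ associated with $\cA_B$, where
$B=\{q_0=0\}$. Then $Z_{\tau_k}\to q_0$ in $L_2$, and $q_0=0$ on $A$. So
$\mu(A\cap\{\tau_k<\rho\})\to0$. On the other hand, optional sampling and
Proposition \ref{key} give
\[
\E\big[(M^v_\rho)^-\one_{\{\rho\le\tau_k\}}\big]\le\E(M^v_{\tau_k})^-
\longrightarrow\E(\E_{\cA_B}v)^-=0 .
\]
Hence $(M^v_\rho)^-=0$ on $A$.\fin

\subsection{Absence of common jumps}

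\begin{lemma}\label{jump}
Let $g\in G$, $h\in H$ and $a,b>0$. Suppose that $\Delta M^h_t\ge b$ at every
time $t$ at which $\Delta M^g_t\ge a$. Then $\Delta M^g\le a$ at all times.
\end{lemma}

\pf{Lemma \ref{jump}} Fix $0<\varepsilon\le b/2$, and let $\beta$ be the first
time at which $\Delta M^g\ge a+3\varepsilon$. We have to show that
$\beta=\infty$.

Let $\mathcal T$ be the set of stopping times which are strictly smaller than
$\beta$ on $\{\beta<\infty\}$. It contains $0$ and is stable under maxima. Let
$s$ be its essential supremum, and choose $s_n\in\mathcal T$ increasing to $s$.
If $s\in\mathcal T$, we take $s_n=s$. The $\sigma$-field
$\cA:=\bigvee_n\cF_{s_n}$ is splitting.

Put $X:=M^{g-\E_\cA g}$ and $Y:=M^{h-\E_\cA h}$. By Doob's inequality, $X_t$ is
the limit of $M^g_t-M^g_{t\wedge s_n}$, uniformly in $t$ along a subsequence,
and similarly for $Y$. So $X$ and $Y$ vanish on each interval $[0,s_n]$. At the
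times which exceed every $s_n$, they have the same jumps as $M^g$ and $M^h$.
Define
\[
\rho:=\inf\{t:|X_t|\vee|Y_t|\ge\varepsilon\},\qquad
v:=a+\varepsilon-X_\rho,\qquad q:=1-Y_\rho/\varepsilon .
\]
Then $s\le\rho\le\beta$, $v\in V$, $q\in W$ and $\E_\cA q=1$. If $v<0$, then
$\rho<\infty$ and $\Delta X_\rho>a$, whence $\Delta Y_\rho\ge b$ and $q\le0$.
Thus
\begin{equation}\label{incl}
\{\rho=\beta<\infty\}\subset\{v<0\}\subset\{q\le0\}.
\end{equation}

We next truncate $q$ conditionally on $\cA$. Let $\xi$ be simple and
$\cA$-measurable, and let $g'\in G$ satisfy $\E_\cA g'=0$. On a level set $C$ of
$\xi$ with value $c>0$, apply (\ref{I}) to $c+g'\one_C\in V$ and
$1+(q-1)\one_C\in W$. This gives $\E[\one_C(c+g')^+q^+]\ge c\mu(C)$. Summing
over these level sets,
\[
\E[(\xi+g')^+q^+]\ge\E\xi=\E[(\xi+g')q].
\]
By Lemma \ref{sep} there is $q_0$, with $0\le q_0\le q^+$ and $\E_\cA q_0=1$,
which is orthogonal to all such $g'$. By (\ref{module}), $q_0$ is orthogonal to
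$G$, so $q_0\in W$. By (\ref{incl}), $v\ge0$ on $\{q_0>0\}$.

The martingale $Z:=M^{q_0}$ equals $1$ on each $[0,s_n]$. Put
$\sigma:=\rho\wedge\inf\{t:Z_t\le1/2\}$. Then $s\le\sigma\le\beta$, and
right-continuity gives $\sigma>s_n$ on $\{s_n<\infty\}$. On the event
$\{\sigma=\beta<\infty\}$ we have $\rho=\beta$, so (\ref{incl}) yields
\[
M^v_\rho=v<0,\qquad Z_\rho\le q^+=0,\qquad \inf_{t<\rho}Z_t\ge1/2 .
\]
By Lemma \ref{maxprinc} this event is null. Hence $\sigma\in\mathcal T$, and so
$\sigma=s$. It follows that $s\in\mathcal T$ and $s_n=s$. Then $\sigma>s$ on
$\{s<\infty\}$, so $s=\infty$ and $\beta=\infty$.\fin

We use the following classical facts; see Dellacherie and Meyer (1982). The
jumps of a martingale are exhausted by a sequence of stopping times, each
predictable or totally inaccessible. The centered square integrable martingales
are the orthogonal sum of the continuous and the purely discontinuous ones. For
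$T$ totally inaccessible, let $\mathcal J_T$ be the space of purely
discontinuous ones which jump only at $T$. The jump at $T$ maps $\mathcal J_T$
isometrically onto $\one_{\{T<\infty\}}L_2(\cF_T)$, and it is preserved by the
orthogonal projection on $\mathcal J_T$. We also use the theorem of Bahadur
(1955): an orthogonal projection of an $L_2$ space which fixes $1$ and preserves
nonnegativity is a conditional expectation.

\pf{Theorem \ref{hilbert}} Let $\Pi$ be the orthogonal projection on $G$. For
centered $f\in L_2$ and any constant $c\ge0$,
\begin{equation}\label{order}
\Delta M^f\le c\quad\Longrightarrow\quad
\Delta M^{\Pi f}\le c\ \text{ and }\ \Delta M^{f-\Pi f}\le c .
\end{equation}
Indeed, Lemma \ref{jump} applies to $g=\Pi f$, $h=\Pi f-f$ and $a=c+b$, for any
$b>0$; the second inequality is symmetric. Taking $c=0$ and $\pm f$, we see that
$\Pi$ preserves the continuous martingales. Being self-adjoint, it also
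preserves the purely discontinuous ones.

\emph{Totally inaccessible times.} Let $f\in\mathcal J_T$ have a nonnegative
jump. By (\ref{order}), the jumps of $\Pi f$ and $f-\Pi f$ are nonnegative. They
add up to those of $f$, so both martingales are in $\mathcal J_T$. Thus $\Pi$
leaves $\mathcal J_T$ invariant, and acts on the jumps at $T$ as a projection
with $0\le\Pi\xi\le\xi$ for all $\xi\ge0$. Such an operator commutes with
multiplication by indicators, so it is the multiplication by some indicator
$\one_S$. Since $\Pi$ commutes with the projection on $\mathcal J_T$, the jump
$\Delta M^g_T$ vanishes outside $S$ for $g\in G$, and $\Delta M^h_T$ vanishes on
$S$ for $h\in H$.

\emph{Predictable times.} Let $T>0$ be predictable; we may assume it finite. The
$\sigma$-field $\cA:=\cF_{T-}$ is splitting, as the limit of the $\cF_{T_n}$
along an announcing sequence. Let $N:=\{f\in L_2(\cF_T):\E_\cA f=0\}$. For
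$f\in N$ we have $M^f=f\one_{[T,\infty]}$. By (\ref{module}), $\Pi$ preserves
$N$ and commutes on $N$ with multiplication by bounded $\cA$-measurable
functions.

Let $\xi\ge0$ be bounded and $\cF_T$-measurable. Apply (\ref{order}) with $c=1$
to $(\E_\cA\xi-\xi)/(\E_\cA\xi+\varepsilon)$, and let $\varepsilon\downarrow0$.
We obtain
\[
\E_\cA\xi+\Pi(\xi-\E_\cA\xi)\ge0 .
\]
So the orthogonal projection of $L_2(\cF_T)$ on
$R_G:=L_2(\cA)\oplus(G\cap N)$ is a conditional expectation. Consequently $R_G$
is stable under multiplication by its bounded elements, and bounded functions
are dense in $G\cap N$. The same holds for $R_H:=L_2(\cA)\oplus(H\cap N)$.

Let $g'\in G\cap N$ and $h'\in H\cap N$ be bounded. Since $h'\perp R_G$, we have
$g'h'\perp R_G$. Similarly $g'h'\perp R_H$. As $R_G+R_H=L_2(\cF_T)$, we get
$g'h'=0$. By density this holds for all $g'\in G\cap N$ and $h'\in H\cap N$, in
particular for $\Delta M^g_T$ and $\Delta M^h_T$.

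We have shown that $M^g$ and $M^h$ have no common jump. Since $M^gM^h$ is a
martingale, $[M^g,M^h]$ is a continuous martingale of finite variation starting
from $0$. Hence it vanishes.\fin

\pf{$(3)\Rightarrow(4)$ in Theorem \ref{main}} The elements of $\cG$ are
bounded. Let $G$ be their closed span in $L_2$, so that $W=\cL\cap L_2$.
Inequality (\ref{I}) extends to $V\times W$ by continuity. Theorem \ref{hilbert}
gives a filtration with $[M^g,M^q]=0$ for $g\in\cG$ and $q\in W$.

By Lemma \ref{dense}, any $q\in\Omega$ is the $L_1$-limit of bounded
$q_n\in\cL$. By the weak type $(1,1)$ inequality for the square function,
$[M^{q-q_n},M^{q-q_n}]_1\to0$ in probability. The Kunita--Watanabe inequality
then gives $[M^g,M^q]=0$.\fin

\section{Existence of $\phi$-projections on exact sets}

The next Theorem needs no growth or smoothness condition on $\varphi$, and
allows infinitely many constraints. The finiteness of $\phi(\Omega,P)$ is
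automatic when $\varphi$ is finite on $]0,+\infty[$, since $\mu\in\Omega$. This
covers the $KL_m$, Hellinger and total variation divergences.

\begin{theorem}\label{exist}
Assume (\ref{standing}), and let $\Omega$ be exact. Let $m\le p\le\kappa m$ for
some $m>0$ and $\kappa>1$, and put $\alpha:=1/(\kappa-1)$. Let $\varphi$ be such
that $\phi(\Omega,P)$ is finite.
\begin{enumerate}
\item There is a $\phi$-projection $Q^*$ of $P$ on $\Omega$ whose density
$t:=dQ^*/dP$ satisfies
\begin{equation}\label{tails}
\E(mt-s)^+\le s^{-\alpha}\ \ (s\ge1),\qquad
\E(s-\kappa mt)^+\le s^{1+\alpha}\ \ (0<s\le1).
\end{equation}
In particular $Q^*$ is a p.m. equivalent to $P$, and $\E t^r<\infty$ for
\[
-\frac1{\kappa-1}<r<\frac{\kappa}{\kappa-1}.
\]
\item The dual equality
\[
\phi(\Omega,P)=\sup_v\Big\{\E v-\int\varphi^*(v)\,dP\Big\}
\]
holds, where $v$ ranges over the bounded functions such that $\int v\,dQ$ is
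constant on $\Omega$.
\end{enumerate}
\end{theorem}

\pf{Theorem \ref{exist}} The elements of $\cG$ are bounded, and we keep the
spaces $V$ and $W$ of the last proof. For convex $\psi$, write
$I_\psi(q):=\E[p\,\psi(q/p)]$. Let $\mathcal K$ be the set of all $q\in\Omega$
such that $t=q/p$ satisfies (\ref{tails}). For such $q$ we have
\[
\mu(mt>2s)\le s^{-1-\alpha}\ \ (s\ge1),\qquad
\mu(\kappa mt\le s/2)\le2s^\alpha\ \ (0<s\le1).
\]
This gives $t>0$ and the stated moments. The set $\mathcal K$ is convex, closed
and uniformly integrable, hence weakly compact in $L_1$.

\emph{Step 1.} Let $\psi'$ be increasing and bi-Lipschitz on $\R$. Then $I_\psi$
has a unique minimizer $q$ on $\Omega\cap L_2$. We show that $q\in\mathcal K$.
By truncation, as in the proof of $(3)\Rightarrow(2)$, $q$ is nonnegative. With
$t:=q/p$, the first order condition reads $v:=\psi'(t)\in V$. Note that
$mt\le q\le\kappa mt$.

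For $s>1/m$ we have $(v-\psi'(s))^+(ms-q)^+=0$. For $0<s<1/(\kappa m)$ we have
$(\psi'(s)-v)^+(q-\kappa ms)^+=0$. Hence (\ref{I}) gives
\[
\psi'(1/(\kappa m))\le\E v\le\psi'(1/m).
\]
Next, let $x\in V$ and $y\in W$ have nonnegative means, with $y\ge0$ on
$\{x>0\}$. Then (\ref{I}) gives $\E[xy]\le\E[x^+y]$, that is,
\begin{equation}\label{xy}
\E[x^-y]\ge0 .
\end{equation}

For $s\ge1/m$, apply (\ref{xy}) to $x=\psi'(s)-v$ and $y=\kappa ms-q$. Since
$y\le m(\kappa s-t)$,
\[
\E\big[(\psi'(t)-\psi'(s))(\kappa s-t)\one_{\{t>s\}}\big]\ge0 .
\]
The integrand can only increase when $\psi'(t)$ is replaced by
$\psi'(\kappa s)$. Dividing by $\psi'(\kappa s)-\psi'(s)$ eliminates $\psi$, and
leaves
\begin{equation}\label{up}
\E(t-s)^+\le(\kappa-1)\,s\,\mu(t>s).
\end{equation}
For $0<s\le1/(\kappa m)$, apply (\ref{xy}) to $x=v-\psi'(s)$ and
$y=q-ms\le\kappa m(t-s/\kappa)$. Replacing $\psi'(t)$ by $\psi'(s/\kappa)$ in
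the same way, we get $\E[(t-s/\kappa)\one_{\{t<s\}}]\ge0$, that is,
\begin{equation}\label{down}
\E(s-t)^+\le(1-1/\kappa)\,s\,\mu(t<s).
\end{equation}

These are differential inequalities, of the kind used in the proof of Gehring's
lemma. By (\ref{up}), $s^\alpha\E(t-s)^+$ is nonincreasing for $s\ge1/m$. By
(\ref{down}), $s^{-1-\alpha}\E(s-t)^+$ is nondecreasing for
$s\le1/(\kappa m)$. At the endpoints we use $\E(t-s)^+\le\E t\le1/m$ and
$\E(s-t)^+\le s$. This yields (\ref{tails}).

\emph{Step 2.} Let $\psi$ be convex and Lipschitz. Mollify it at scale
$\varepsilon$ and add $\varepsilon x^2$. Step 1 applies to the resulting
function. Letting $\varepsilon\downarrow0$, we obtain
$\min_{\mathcal K}I_\psi\le I_\psi(q)$ for every bounded $q\in\Omega$. Such $q$
are dense in $\Omega$, and $I_\psi$ is continuous on $L_1$. So $I_\psi$ attains
its infimum over $\Omega$ at a point of $\mathcal K$.

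\emph{Step 3.} The Lipschitz convex functions
$\psi_n(x):=\inf_y\{\varphi(y)+n|x-y|\}$ increase to $\varphi$. Put
$\ell:=\sup_n\min_\Omega I_{\psi_n}$, so that $\ell\le\phi(\Omega,P)$. The sets
$\{q\in\mathcal K:I_{\psi_n}(q)\le\ell\}$ are nonempty, weakly compact and
decreasing. A common point $q^*$ satisfies $\phi(Q^*,P)\le\ell$, by monotone
convergence. This proves (1), and shows that $\ell=\phi(\Omega,P)$.

At a minimizer of $I_{\psi_n}$ on $\Omega$, the sum rule gives a subgradient
$v_n\in L_\infty$ whose integral is constant on $\Omega$. Since
$\psi_n^*\ge\varphi^*$,
\[
\min_\Omega I_{\psi_n}=\E v_n-\int\psi_n^*(v_n)\,dP
\le\E v_n-\int\varphi^*(v_n)\,dP .
\]
So the supremum in (2) is at least $\ell$. Fenchel's inequality gives the
reverse bound.\fin

The two exponents cannot be improved. The construction below is modelled on the
staircase laminates of Faraco (2003).

\begin{proposition}\label{sharp}
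Let $\kappa>1$, and let $r>\kappa/(\kappa-1)$ or $r<-1/(\kappa-1)$. On a
countable space there are an exact set $\Omega$, a p.m. $P$ with
$\sup p/\inf p=\kappa$, and a power divergence whose unique projection satisfies
$\E(dQ^*/dP)^r=+\infty$.
\end{proposition}

\pf{Proposition \ref{sharp}} If $r>0$, take $k:=\kappa$, $\theta<1<\lambda$ and
$\gamma<0$. If $r<0$, take $k:=1/\kappa$, $\lambda<1<\theta$ and $\gamma>1$. For
$\theta$ and $\lambda$ close to $1$, the numbers
\[
a:=\frac{k\theta/\lambda-1}{k\theta-1},\qquad
b:=\frac{\theta^{\gamma-1}-1}{\theta^{\gamma-1}-\lambda^{\gamma-1}}
\]
lie in $]0,1[$, and $\lambda a<1$.

Visit points $A_0,B_0,A_1,B_1,\dots$ in this order. Pass each $A_j$ with
probability $a$ and each $B_j$ with probability $b$, and stop otherwise. Let
$\mu$ be the law of the final point. Define $\Omega$ by the constraints
\[
Q(B_j)=(1-b)\,Q(\{B_j,A_{j+1},B_{j+1},\dots\}),\qquad j\ge0.
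\]
In the filtration which reveals the steps one by one, the $M^g$ move only at the
steps $B_j$, and the $M^q$ only at the steps $A_j$. So $\Omega$ is exact.

Up to normalizing constants, put
\[
p(A_j)=1,\quad p(B_j)=k,\quad t(A_j)=\lambda^j,\quad t(B_j)=\theta\lambda^j,
\quad q:=pt .
\]
By the choice of $a$, the mean of $q$ given that $B_j$ is reached is
$k\theta\lambda^j=q(B_j)$. Hence $q\in\Omega$. By the choice of $b$, the mean of
the bounded function $t^{\gamma-1}$, given that $A_j$ or that $B_j$ is reached,
is $\lambda^{j(\gamma-1)}=t(A_j)^{\gamma-1}$. Its martingale thus moves only at
the steps $B_j$, so the integral of $\varphi_\gamma'(t)$ is constant on
$\Omega$. By strict convexity, $q$ is the unique projection.

Finally, $\E t^r=+\infty$ as soon as $\lambda^rab\ge1$. At $\theta=1$,
\[
\log(\lambda^ra)=\Big(r-\frac{k}{k-1}\Big)\log\lambda+o(\log\lambda),
\]
which is positive for $\lambda$ close to $1$. Fix such a $\lambda$, and then
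$\theta$ so close to $1$ that $\lambda^ra>1$. Since $b\to1$ as
$|\gamma|\to\infty$, the result follows.\fin

\section{Applications to sets defined by finitely many constraints}

Consider a finite rooted tree of sets of positive measure, with root $\cX$, in
which the children of each inner node form a partition of that node. Mark some
inner nodes. The associated \emph{nested stratification} is the set of signed
measures $Q\ll\mu$ of mass one such that
\[
Q(C)=\mu(C\mid D)\,Q(D)\quad\text{for every marked node $D$ and every child $C$ of $D$.}
\]

\begin{theorem}\label{finite}
Let $\cG=\{g_1,\dots,g_l\}$ be a finite family of centered integrable functions.
The following assertions are equivalent.
\begin{enumerate}
\item[(i)] Every set which carries an element of $\Omega$ carries an element of
$\Omega^1$.
\item[(ii)] $\Omega$ is exact.
\item[(iii)] $\Omega$ is a nested stratification.
\end{enumerate}
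In particular, $\Omega$ is not exact if some $g_i$ is not a simple function.
\end{theorem}

\pf{Theorem \ref{finite}} For finite $\cG$, the proof of Lemma \ref{dom} uses
only (i). So (i) implies (ii). The converse follows from the truncation
property.

Under (iii), reveal the tree one generation at a time, and then all of $\cB$.
The $M^g$ move only at marked nodes, where the $M^q$ do not move. So (ii) holds
by Theorem \ref{main}.

Assume (ii). Take the filtration of Theorem \ref{hilbert}, where $G$ is the span
of $\cG$. The space $G$ is stable under stochastic integration of bounded
predictable processes, since such integrals remain orthogonal to $H$. On
predictable sets, define
\[
\nu(\Lambda):=\sum_i\E\int\one_\Lambda\,d[M^{g_i},M^{g_i}].
\]
Disjoint sets of positive measure give orthogonal nonzero elements of $G$. So
$\nu$ consists of at most $l$ atoms. Time is constant on each atom, which
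therefore has the form $D\times\{t\}$ with $D\in\cF_{t-}$. Remove from $D$ the
set where $\sum_i\E_{\cF_{t-}}(\Delta M^{g_i}_t)^2=0$. Then $D$ is an atom of
$\cF_{t-}$ for $\mu$.

Let $N_D$ be the space of centered functions in $L_2(\cF_t)$ which vanish
outside $D$. By (\ref{module}), it is the sum of $G\cap N_D\ne\{0\}$ and
$H\cap N_D$. These two spaces have disjoint essential supports $S$ and $S'$,
because there is no common jump. If $S'$ were not null, the function
$\one_S/\mu(S)-\one_{S'}/\mu(S')\in N_D$ would have the component
$\one_S/\mu(S)$ in $G$, which is not centered. Hence $N_D\subset G$.

It follows that $D$ is a finite union of atoms of $\cF_t$, which we call its
children, and that $G$ is the sum of the spaces $N_D$. The sets $D$ and their
children are atoms of $\sigma$-fields of one chain. So any two of them are
nested or disjoint, and any of them strictly contained in $D$ lies in a child of
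$D$. Mark the sets $D$. Add $\cX$, and complete the children of each unmarked
inner node to a partition. This gives the tree required in (iii).\fin

\begin{example}
Example 3.1 of Broniatowski and Keziou (2006) prescribes the mean $1/4$ on
$[0,1]$. Take for $\mu$ any law with this mean which is equivalent to Lebesgue
measure. The constraint function is not simple, so $\Omega$ is not exact. By
Theorem \ref{finite}, the same is true of every finite system of constraints
other than a nested stratification: some set carries a signed solution and no
probability solution.

Two prescribed marginals behave in the same way. Let $\mu$ be uniform on
$[0,1]^2$, and let $\Omega$ consist of the signed measures $Q\ll\mu$ with
uniform marginals. It contains the density
\[
3\one_{\{x<1/3\}}+3\one_{\{y<1/3\}}-9\one_{\{x<1/3,\,y<1/3\}} .
\]
Every element of $\Omega^1$ gives mass at most $2/3$ to the support of this
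density. So the uniform law on that support is at finite $\chi^2$-divergence
from $\Omega$, and at infinite divergence from $\Omega^1$.
\end{example}

\end{document}
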